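# Stability of MIMO PID With Backward Differences Under Arbitrary Fast Sampling: A Spectral Criterion Without Boundary Exclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu, and Zhang characterized the stability of backward-difference PID control for small constant sampling periods, assuming a well-posed ideal loop and excluding boundary spectra. This note treats arbitrary sampling with neither assumption. For a multivariable linear plant, the loop converges under every sufficiently fast schedule if and only if $CBK_D$ is Schur and the ideal loop is exponentially stable. The sampling intervals may be arbitrarily short. For square plants with a stable ideal loop, an eigenvalue of $CBK_D$ on the unit circle already forces exponential growth under some fast periodic schedules. For constant sampling, we give an explicit criterion for stability uniform in the period, and a finite test for stability at every small period. Both cover all boundary cases.

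## I. Introduction

A digital proportional-integral-derivative (PID) controller usually obtains its derivative term from the last two output samples. On a shared processor or network, those samples need not be equally spaced. This note asks which multi-input multi-output (MIMO) PID designs are stable for every sufficiently fast sampling schedule.

Aperiodic sampling has an extensive literature, surveyed in [2]. For plants of relative degree at least two, fast finite-difference implementations of derivative feedback preserve stability [3]. At relative degree one, arbitrarily small implementation errors can destroy it [4], [5].

The closest result is due to Liu, Wu, and Zhang [1, Th. 2]. Let $(A,B,C)$ be the plant, $K_D$ the derivative gain, and $A_{\rm id}$ the ideal closed-loop matrix. They assume that the ideal loop is well posed, that $A_{\rm id}$ has no eigenvalue on the imaginary axis, and that $M_D=CBK_D$ has none on the unit circle. They then prove that all small constant periods give stability if and only if

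$$\rho(M_D)<1\quad\text{and}\quad A_{\rm id}\text{ is Hurwitz},\tag{1}$$

where $\rho$ is the spectral radius. They also show that both stability and instability occur when $\rho(M_D)=1$, and they compute the first-order drift of a simple boundary eigenvalue.

We prove that (1) is necessary and sufficient under arbitrary fast sampling, with no hypothesis on the linear plant or the gains. The mechanism at the boundary is a burst of closely spaced samples. A burst leaves the plant almost unchanged, while it iterates the derivative estimate through $-M_D$. An eigenvalue on the unit circle lets the burst restore an outdated estimate, which then cancels the correction made by the other two terms of the controller.

The contributions are as follows.

1. Condition (1) is equivalent both to convergence and to uniform exponential stability under all sufficiently fast schedules (Theorem 1). It also characterizes local uniform exponential stability for $C^1$ nonlinear plants (Corollary 1).
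2. For square plants with a well-posed, exponentially stable ideal loop, $\rho(M_D)\ge1$ implies exponential growth under some arbitrarily fast periodic schedules (Theorem 2).
3. For constant sampling, an explicit spectral condition characterizes exponential stability uniform in the period (Theorem 3). A finite test decides the question posed in [1], including all excluded cases (Theorem 4). For a single-input single-output (SISO) plant of order $n$ with a stable ideal loop, the test has a closed form, and order $4n$ in the period always suffices (Theorem 5).

Section II sets up the loop, and Section III states the general results. Section IV gives counterexamples and the SISO test. Section V compares the results with continuous-time ones. The proofs of the theorems are in the appendices.

## II. Problem Formulation

The plant is

$$\dot x=Ax+Bu,\qquad y=Cx,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. It is *square* if $m=p$. The gains $K_P,K_I,K_D$ are real $m\times p$ matrices. Hurwitz and Schur mean that the spectrum lies in the open left half-plane and in the open unit disk, respectively. We write $|\cdot|$ for the Euclidean norm and put

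$$D=BK_D,\qquad M_D=CD,\qquad E=I_n+DC,$$

$$F=\begin{bmatrix}A-BK_PC&-BK_I\end{bmatrix},\qquad Z=\begin{bmatrix}A-BK_PC&-BK_I\\ C&0\end{bmatrix},\qquad \hat D=\begin{bmatrix}D\\0_{p\times p}\end{bmatrix}.$$

### A. The Ideal Continuous-Time Loop

The ideal law is $u=-K_Py-K_Iz-K_D\dot y$ with $\dot z=y$. It is *well posed* if $E$ is nonsingular. Since $\det E=\det(I_p+M_D)$, this holds whenever $\rho(M_D)<1$. In a well-posed loop, $s=(x,z)$ obeys $\dot s=A_{\rm id}s$, where

$$A_{\rm id}=\operatorname{diag}(E^{-1},I_p)\,Z.$$

We call the ideal loop stable if it is well posed and $A_{\rm id}$ is Hurwitz. Let $\alpha_{\rm id}$ be the largest real part of an eigenvalue of $A_{\rm id}$.

### B. The Sampled Implementation

A *schedule* is a sequence of intervals $h_k>0$ with $t_k=h_0+\dots+h_{k-1}\to\infty$. Let $\Sigma(\bar h)$ be the set of schedules with $h_k\le\bar h$ for all $k$. Write $x_k=x(t_k)$ and $y_k=y(t_k)$. On $[t_k,t_{k+1})$ the input is held at $u_k$, where

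$$u_k=-K_Py_k-K_Iz_k-K_Dd_k,\qquad z_{k+1}=z_k+h_ky_k,\qquad d_{k+1}=\frac{y_{k+1}-y_k}{h_k}.\tag{2}$$

The state $\xi_k=(s_k,d_k)$ has dimension $L=n+2p$, and $\xi_0$ is arbitrary. For $h_k\equiv h$ this is the loop of [1], whose stored output sample is $Cx_k-hd_k$.

The loop is *uniformly exponentially stable* on a set of schedules if there are $c,\gamma>0$ such that

$$|\xi_k|\le ce^{-\gamma t_k}|\xi_0|\tag{3}$$

for all $k$, all $\xi_0$, and all schedules in the set. With bounded intervals, a bound of the same form then holds between samples.

*Problem statement.* Determine, with no assumption on the plant or the gains, when the loop is stable for all sufficiently fast schedules, and when it is stable for all sufficiently fast constant schedules.

## III. Main Results

### A. Exact Lifted Model and Sampling Bursts

Let $v=Ax+Bu=Fs-Dd$ be the plant velocity just after an update, so that $(v,y)=Zs-\hat Dd$. With $\Psi(h)=\int_0^1e^{\theta hA}\,d\theta$, one step of the loop is the linear map $\xi^+=T(h)\xi$ given by

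$$x^+=x+h\Psi(h)v,\qquad z^+=z+hy,\qquad d^+=C\Psi(h)v.\tag{4}$$

The matrix $T(h)$ is an entire function of $h$, and

$$T_0:=T(0)=\begin{bmatrix}I_{n+p}&0\\ CF&-M_D\end{bmatrix}.$$

Powers of $T_0$ are thus limits of sampling bursts. Their effect on a plant at rest can be computed exactly.

**Proposition 1.** *If $Zs=0$, then $(s,0)$ is fixed by every $T(h)$. Suppose instead that $Z$ is nonsingular and that $M_Dq=\nu q$ with $\nu\ne0$ and $0\ne q\in\mathbb C^p$. Then $s_*=Z^{-1}\hat Dq$ is nonzero, and for all $h\ge0$ and $j\ge1$,*

$$T_0^{\,j-1}T(h)(s_*,q)=(s_*,\theta_jq),\qquad \theta_j=\begin{cases}\dfrac{\nu+(-\nu)^j}{1+\nu},&\nu\ne-1,\\[2mm] 1-j,&\nu=-1.\end{cases}$$

When $E$ is nonsingular, we also use the coordinates $(s,f)$ customary in singular perturbation theory:

$$f=d-Ns,\qquad N=CE^{-1}F=(I_p+M_D)^{-1}CF.$$

Since $F-DN=E^{-1}F$, we have

$$(v,y)=A_{\rm id}s-\hat Df,\qquad Cv=Ns-M_Df.\tag{5}$$

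Substituting $\Psi(h)=I+hA/2+O(h^2)$ in (4) gives

$$\begin{aligned}s^+&=s+h(A_{\rm id}s-\hat Df)+O(h^2|\xi|),\\ f^+&=-M_Df+h(Rs+Qf)+O(h^2|\xi|),\end{aligned}\tag{6}$$

where $R=\frac12CAE^{-1}F-NA_{\rm id}$ and

$$Q=N\hat D-\tfrac12CAD=(I_p+M_D)^{-1}(CAD-CBK_PM_D)-\tfrac12CAD.$$

### B. Stability and Instability Under Arbitrary Sampling

**Theorem 1.** *For any $A,B,C,K_P,K_I,K_D$, the following are equivalent.*

- *(a) $\rho(M_D)<1$, and the matrix $A_{\rm id}$, which is then defined, is Hurwitz.*
- *(b) The loop is uniformly exponentially stable on $\Sigma(\bar h)$ for some $\bar h>0$.*
- *(c) There is $\bar h>0$ such that $(x_k,z_k)\to0$ for every schedule in $\Sigma(\bar h)$ and every initial state.*

*When they hold, the supremum of the rates $\gamma$ attainable in (b), over all choices of $c$ and $\bar h$, is $-\alpha_{\rm id}$.*

**Remark 1.** Statement (c) asks for no uniformity and no convergence of $d_k$. It nevertheless implies well-posedness and rules out both kinds of boundary spectra. In the other direction, the sufficient condition of [1] already tolerates arbitrary ratios between successive intervals.

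**Corollary 1.** *Apply (2) to $\dot x=\varphi(x,u)$, $y=\psi(x)$, where $\varphi$ and $\psi$ are $C^1$ near the origin and vanish there. Let $(A,B,C)$ be the linearization. Then (a) holds if and only if, for some $\bar h,c,\gamma>0$, estimate (3) holds for all schedules in $\Sigma(\bar h)$ and all $\xi_0$ in a fixed neighborhood of the origin.*

The necessity proof of Theorem 1 may use schedules with $\inf_kh_k=0$. For square plants with a stable ideal loop, a repeating finite pattern is enough, and the failure is exponential.

**Theorem 2.** *Let $m=p$, let $E$ be nonsingular, and let $A_{\rm id}$ be Hurwitz. If $\rho(M_D)\ge1$, then for every $\bar h>0$ there are $h_0,\dots,h_{j-1}\in(0,\bar h]$ such that*

$$\rho\bigl(T(h_{j-1})\cdots T(h_0)\bigr)>1.$$

**Remark 2.** The inequality is strict, so it survives small changes in the pattern, the plant, and the gains. The theorem applies even to designs that are stable at every small constant period, as Example 2 illustrates.

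Proposition 1, Theorem 1, and Corollary 1 are proved in Appendix A. Theorem 2 is proved in Appendix B.

### C. Constant Sampling With Boundary Spectra

Recall that $M_D$ is power bounded exactly when $\rho(M_D)\le1$ and its eigenvalues on the unit circle are semisimple. For such an eigenvalue $\nu\ne-1$, let the columns of $V_\nu$ and the rows of $W_\nu$ be bases of the right and left eigenspaces, with $W_\nu V_\nu=I$. Define

$$H_\nu=\frac1{1+\nu}\,W_\nu\Bigl(CBK_P+\frac{1-\bar\nu}{2}\,CABK_D\Bigr)V_\nu.$$

For simple $\nu$, the number $-\nu H_\nu$ is the drift found in [1, Prop. 2].

**Theorem 3.** *The following are equivalent.*

- *(a) $E$ is nonsingular, $A_{\rm id}$ is Hurwitz, $M_D$ is power bounded, and $H_\nu$ is Hurwitz for every eigenvalue $\nu$ of $M_D$ with $|\nu|=1$.*
- *(b) For some $\bar h>0$, the loop is uniformly exponentially stable on the constant schedules in $\Sigma(\bar h)$.*
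- *(c) For some $\bar h,\varepsilon>0$, it is uniformly exponentially stable on the schedules in $\Sigma(\bar h)$ with $\sup_kh_k\le(1+\varepsilon)\inf_kh_k$.*

The property studied in [1] is weaker than (b). It asks only that $T(h)$ be Schur for each small $h$. To decide it, write

$$\det\bigl((\sigma+1)I-(\sigma-1)T(h)\bigr)=\sum_{i=0}^La_i(h)\sigma^{L-i},\tag{7}$$

and set $a_i=0$ for all other $i$. Let $\Delta_0=a_0$, and let $\Delta_j=\det[a_{2k-i}]_{i,k=1}^j$, $1\le j\le L$, be the Hurwitz determinants. Each Taylor coefficient of $\Delta_j$ at $h=0$ is a computable polynomial, with rational coefficients, in the entries of the plant and gain matrices.

**Theorem 4.** *For any plant and gains, $T(h)$ is Schur for all sufficiently small $h>0$ if and only if each of $\Delta_0,\dots,\Delta_L$ has a nonzero Taylor coefficient of order less than $(L+1)^{n+3}$, and its first nonzero coefficient is positive. If the test fails, then $T(h)$ is non-Schur for every sufficiently small $h>0$.*

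**Remark 3.** The Routh–Hurwitz criterion is classical. The point of Theorem 4 is the bound on the order, which makes the test terminate even when some $\Delta_j$ vanishes identically. The bound is exponential in $n$ and is not claimed to be sharp.

Theorems 3 and 4 are proved in Appendix C.

## IV. Counterexamples and Boundary Cases

Two examples show that Theorems 1, 3, and 4 describe different sets of designs. Both use the plant $\dot x=-2x+u$, $y=x$, for which

$$\Psi=\Psi(h)=\frac{1-e^{-2h}}{2h}=1-h+O(h^2).$$

Scalar gains are written $k_p,k_i,k_d$.

### A. An Ill-Posed Ideal Loop

**Example 1.** For $(k_p,k_i,k_d)=(0,1,-1)$ we have $E=0$, so the conditions of Theorem 3 fail. Yet $T(h)$ is Schur for all small $h>0$.

*Proof.* The eigenvalues of $T(h)$ are $1+\mu$, where

$$\mu^3+(1-\Psi+2h\Psi)\mu^2+\Psi(2h+h^2)\mu+\Psi h^2=0.$$

Their product is $\Psi$. Rescaling $\mu$ by $h$ gives a real root $-h/2+o(h)$. Rescaling by $\sqrt h$ gives a conjugate pair $\pm\mathrm i\sqrt{2h}+o(\sqrt h)$. The two corresponding eigenvalues therefore have squared modulus $\Psi/(1-h/2+o(h))=1-h/2+o(h)$. ∎

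### B. Instability Caused by a Periodic Schedule

The next example uses the proportional and derivative gains of the stable boundary example in [1, Sec. IV-C].

**Example 2.** For $(k_p,k_i,k_d)=(-1,1,1)$, the loop is uniformly exponentially stable under fast constant sampling. It grows exponentially under some arbitrarily fast periodic schedules.

*Proof.* Here $M_D=1$, $H_1=-1/2$, and $\det(\lambda I-A_{\rm id})=\lambda^2+\lambda/2+1/2$. Theorem 3 gives the first claim.

For the second, use the coordinates $(x,z,v)$, where $v=-x-z-d$. Put $S=T_0T(h)$, which describes taking every sample twice. Then

$$T_0(x,z,v)=(x,\ z,\ -x-z-v),\qquad S(x,z,v)=(x+h\Psi v,\ z+hx,\ \Psi v).$$

It follows that $\operatorname{tr}(T_0S^k)\le2-(k-1)h^2\Psi$. For large $k$ the trace is below $-3$, so the spectral radius exceeds one. This persists when each factor $T_0$ is replaced by $T(\varepsilon)$ with small $\varepsilon>0$. ∎

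### C. The SISO Boundary

Define $\tau_j$ by $\tanh t=\sum_{j\ge0}\tau_jt^{2j+1}$, so that $\tau_0=1$, $\tau_1=-1/3$, and $\tau_2=2/15$.

**Theorem 5.** *Let $m=p=1$, let $E$ be nonsingular, and let $A_{\rm id}$ be Hurwitz. Put $g=CB$ and*

$$\delta_j=(gk_i)^j-\tau_j\,k_d\,CA^{2j}B.$$

*If $gk_d=1$, then $\delta_1,\dots,\delta_{2n}$ are not all zero. Let $\delta_J$ be the first nonzero one. The matrix $T(h)$ is Schur for all sufficiently small $h>0$ if and only if one of the following holds:*

1. *$|gk_d|<1$;*
2. *$gk_d=1$ and $gk_p<0$;*
3. *$gk_d=1$, $k_p=0$, and $\delta_J>0$.*

*When $gk_d=1$ and $k_p=0$, the eigenvalue near $-1$ equals $-1+\delta_J(h/2)^{2J}+o(h^{2J})$.*

The cases with $gk_d\ne1$ or $k_p\ne0$ also follow from [1]. In the remaining case, the deciding order $2J\le4n$ can grow linearly with $n$.

**Proposition 2.** *For every $J\ge1$ and every real $\delta\ne0$, there is a SISO plant of order $n=2J+2$ such that, with $(k_p,k_i,k_d)=(0,1,1)$,*

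$$M_D=1,\qquad \det(\lambda I-A_{\rm id})=(\lambda+1)^{n+1},\qquad \delta_j=0\ \ (1\le j<J),\qquad \delta_J=\delta.$$

Hence no eigenvalue expansion of fixed order decides the constant-period problem for all plants. Theorem 5 and Proposition 2 are proved in Appendix D.

## V. Relation to Delay and Relative-Degree Results

If $CB=0$, then $M_D=0$, and Theorem 1 reduces to stability of the ideal loop. This agrees with the preservation results in [3] and [1, Prop. 3].

The spectrum of the derivative channel also governs fragility in continuous time [4], [5]. Appeltans, Niculescu, and Michiels show that a stable ideal PID loop is destabilized by every positive input delay if $\rho(BK_DC)>1$ [5, Prop. 3.1]. They also study continuously evaluated difference quotients and low-pass filters, and [6] designs the filter jointly with the gains. Those loops are time invariant and have no hold. For sampled first-order plants, [7] gives exact constant-period conditions for an intelligent proportional controller based on a backward difference. Theorems 1 and 2 concern time-varying sampled loops, and they decide the equality case $\rho(M_D)=1$.

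Two proof ideas come from the theory of matrix semigroups. Lemma 1 adapts Berger and Wang's passage from convergence of products to boundedness [8]. The adaptation is needed because only part of the state is assumed to converge, and because the intervals must have infinite sum. Appendix B uses the classical trace argument based on Burnside's theorem; see [9].

## VI. Conclusion

For linear plants, backward-difference PID control is stable under all sufficiently fast schedules exactly when $CBK_D$ is Schur and the ideal loop is stable. Some boundary designs remain stable under constant sampling, and Theorems 3–5 identify them. For square plants with a stable ideal loop, every such design is destabilized by some fast periodic schedule.

We have not characterized boundary designs under a prescribed finite bound, greater than one, on the ratio of intervals. Nor do we claim Theorem 2 for nonsquare plants.

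## Appendix A: Proofs for Arbitrary Sampling

A *word* $w$ is a finite, possibly empty, sequence of numbers in $[0,\bar h]$. Its *duration* is their sum, and $T_w$ is the corresponding ordered product of the matrices $T(h)$. A word is *positive* if none of its entries is zero. Complex states are allowed, since their real and imaginary parts evolve separately.

*Proof of Proposition 1.* By (4), every $T(h)$ maps a state $(s,d)$ with $v=0$ and $y=0$ to $(s,0)$. This proves the first claim and the case $j=1$, where $\theta_1=0$. Since $CDq=\nu q\ne0$, we have $s_*\ne0$.

From $Fs_*=Dq$ we get $T_0(s_*,\theta q)=(s_*,\nu(1-\theta)q)$. The stated numbers solve $\theta_{j+1}=\nu(1-\theta_j)$. ∎

Property (c) of Theorem 1 persists when $\bar h$ is decreased. Whenever we assume it, we therefore take $\bar h$ so small that $|\Psi(h)v|\ge|v|/2$ for all $v$ and all $h\in[0,\bar h]$.

**Lemma 1.** *Under (c) of Theorem 1, $c_0:=\sup_w\|T_w\|$ is finite.*

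*Proof.* By continuity, it suffices to consider positive words. Let $\mathcal B$ be the set of real states $\xi$ with $\sup_w|T_w\xi|<\infty$. It is a subspace invariant under each $T(h)$, $0<h\le\bar h$. Since it is finite dimensional, there is $b$ with $|T_w\xi|\le b|\xi|$ for all $\xi\in\mathcal B$ and all $w$. We must show that $\mathcal B=\mathbb R^L$.

Suppose $\xi\notin\mathcal B$. The vectors $T_w\xi$ that lie outside $\mathcal B$ form an unbounded set. Indeed, suppose they were bounded by $b'$. Considering the first entry of a trajectory into $\mathcal B$, we would bound all the other vectors $T_w\xi$ by $bb'\max_{0\le h\le\bar h}\|T(h)\|$. This would give $\xi\in\mathcal B$.

By (4), $|T(h)\xi'|$ is at most a constant times $|s'|+|v'|$, where $s'$ and $v'$ belong to $\xi'$. Hence there is $\xi'=T_w\xi$ such that

$$|s'|+|v'|>1+8/\bar h$$

and $T(h)\xi'\notin\mathcal B$ for some $h$. The map $h\mapsto T(h)\xi'$, taken modulo $\mathcal B$, is analytic and not identically zero. So $T(h')\xi'\notin\mathcal B$ for some $h'\in[\bar h/2,\bar h]$.

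This last step changes $x$ by at least $\bar h|v'|/4$. If $|s'|<1$, the change exceeds $2$. Thus $|s|\ge1$ immediately before or immediately after the step.

Now repeat the construction from $T(h')\xi'$. Each round lasts at least $\bar h/2$, so the result is a schedule in $\Sigma(\bar h)$. Along it, $|s_k|\ge1$ infinitely often, which contradicts (c). ∎

**Lemma 2.** *Assume (c) of Theorem 1. Let $\xi_*$ be a state such that, for every $\varepsilon>0$, there are a word $w$ of duration at least $\bar h$ and a scalar $\omega$ with $|\omega|=1$ and $|T_w\xi_*-\omega\xi_*|<\varepsilon$. Then the $s$-component $s_*$ of $\xi_*$ is zero.*

*Proof.* Suppose $s_*\ne0$. By continuity the words can be taken positive. Choose $w_i$ and $\omega_i$ with errors $\varepsilon_i$ satisfying $c_0\sum_i\varepsilon_i<|s_*|/2$. Telescoping and Lemma 1 give, for every $j$,

$$|T_{w_j}\cdots T_{w_1}\xi_*-\omega_1\cdots\omega_j\xi_*|\le c_0\sum_{i\le j}\varepsilon_i<|s_*|/2.$$

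The concatenation of the $w_i$ is therefore a schedule along which $s_k\not\to0$. ∎

*Proof of Theorem 1.* The implication (b)⇒(c) is immediate.

*(a)⇒(b).* Fix $0<\gamma<\gamma_1<-\alpha_{\rm id}$ and put $\varepsilon=(\gamma_1-\gamma)/3$. The Lyapunov equation for $A_{\rm id}+\gamma_1I$ yields a norm $|\cdot|_s$ with

$$|(I+hA_{\rm id})s|_s\le(1-\gamma_1h)|s|_s$$

for all small $h$. Choose a norm $|\cdot|_f$ in which $M_D$ is a strict contraction, and scale it so that $|\hat Df|_s\le\varepsilon|f|_f$. Set $|\xi|_*=\max\{|s|_s,|f|_f\}$.

By (6), there are $\bar h>0$ and $r<1-\gamma\bar h$ such that, for $0<h\le\bar h$,

$$|s^+|_s\le\bigl(1-(\gamma+\varepsilon)h\bigr)|\xi|_*,\qquad |f^+|_f\le r|\xi|_*.\tag{8}$$

Hence $|\xi^+|_*\le e^{-\gamma h}|\xi|_*$. The norm does not depend on $h$, so (3) holds on $\Sigma(\bar h)$.

*(c)⇒(a).* The first part of Proposition 1 shows that $Z$ is nonsingular. Let $\nu$ be an eigenvalue of $M_D$. If $|\nu|>1$ or $\nu=-1$, then $\theta_j$ is unbounded, contrary to Lemma 1. If $|\nu|=1$ and $\nu\ne-1$, then $(-\nu)^j\to1$, and hence $\theta_j\to1$, along a subsequence. Proposition 1 with $h=\bar h$ then contradicts Lemma 2. Therefore $\rho(M_D)<1$, and $E$ is nonsingular.

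Now work in the coordinates $(s,f)$. Fix $t>0$, start from $(s_0,0)$, and take $j$ steps of length $h=t/j$. The states are bounded by Lemma 1. Since $M_D$ is Schur, (6) gives $f_k=O(h)$ uniformly in $k$. It follows that $s_{k+1}=(I+hA_{\rm id})s_k+O(h^2)$, and so

$$T(t/j)^j(s_0,0)\longrightarrow(e^{tA_{\rm id}}s_0,0)\qquad(j\to\infty).\tag{9}$$

Let $s_0$ be an eigenvector of $A_{\rm id}$ with eigenvalue $\mu$. If $\operatorname{Re}\mu>0$, then (9) with large $t$ contradicts Lemma 1. If $\operatorname{Re}\mu=0$, then (9) with $t=\bar h$ contradicts Lemma 2. Thus $A_{\rm id}$ is Hurwitz.

*The rate.* Every $\gamma\in(0,-\alpha_{\rm id})$ was attained above. Conversely, (3) and (9) imply $\|e^{tA_{\rm id}}\|=O(e^{-\gamma t})$, so $\gamma\le-\alpha_{\rm id}$. ∎

*Proof of Corollary 1.* Compare the nonlinear and linearized loops over one step of length $h\le1$ from the same small state $\xi$. By Gronwall's inequality, both plant trajectories are $O(|\xi|)$. Their difference $e$ satisfies $\dot e=Ae+o(|\xi|)$ and $e(0)=0$, so $\dot e=o(|\xi|)$. These estimates are uniform in $h$. Moreover,

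$$d^+=\frac1h\int_0^h\psi'(x(t))\,\dot x(t)\,dt.$$

The nonlinear step thus differs from $T(h)\xi$ by $h\cdot o(|\xi|)$ in $s$ and by $o(|\xi|)$ in $d$, uniformly in $h$.

Under (a), the margins in (8) absorb these errors on a small $|\cdot|_*$-ball. That ball is then invariant, and (3) holds on it.

Conversely, the derivative of the step at the origin is $T(h)$. Differentiating a finite composition of steps at the origin transfers the local estimate (3) to the linearized loop. Theorem 1 then gives (a). ∎

## Appendix B: Proof of the Periodic Instability Result

If $\rho(M_D)>1$, then $\rho(T(h))>1$ for small $h$ by continuity. So let $\rho(M_D)=1$, and suppose that $\rho(T_w)\le1$ for all positive words. By continuity, this holds for all words. We construct a matrix for which the algebraic multiplicity of the eigenvalue $1$ is both at most $r$ and at least $2r$, where $r\ge1$.

*Step 1: a bounded semigroup.* Choose a maximal chain of subspaces of $\mathbb C^L$ invariant under all $T_w$. In an adapted basis, the algebra spanned by the $T_w$ is block triangular with irreducible diagonal blocks. Write $\tilde X$ for the block diagonal part of an element $X$. The map $X\mapsto\tilde X$ is a unital algebra homomorphism and preserves characteristic polynomials.

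Burnside's theorem [9] states that a unital algebra of complex $k\times k$ matrices with no nontrivial invariant subspace is the full matrix algebra. Hence, for each diagonal block, of size $k$ say, the corresponding blocks of the $T_w$ include a basis $Y_1,\dots,Y_{k^2}$ of $\mathbb C^{k\times k}$. For the block $Y$ of any $T_w$, the spectral radius assumption gives $|\operatorname{tr}(YY_i)|\le k$. The trace pairing is nondegenerate, so the semigroup $\{\tilde T_w\}$ is bounded.

*Step 2: the matrix.* Let $\mathcal P\subset\mathbb C^p$ be the sum of the generalized eigenspaces of $M_D$ for eigenvalues on the unit circle, and let $r=\dim\mathcal P$. In the coordinates $(s,f)$, split $f$ along $\mathcal P$ and the complementary spectral subspace. Then $T_0=\operatorname{diag}(I,-M_1,-M_2)$. Set

$$P=\operatorname{diag}(0,I_r,0),\qquad U=\operatorname{diag}(I,-M_1^{-1},0),\qquad S=UT(h).$$

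The three blocks of $T_0$ have disjoint spectra because $E$ is nonsingular. So $P$ and $U$ are polynomials in $T_0$. Specifically, $U=\chi(T_0)$, where $\chi(\lambda)=1/\lambda$ near the eigenvalues on the unit circle and $\chi=0$ near the others. It follows that $\tilde U=\chi(\tilde T_0)$.

By Step 1, $\tilde T_0$ is power bounded, so its eigenvalues on the unit circle are semisimple. By compactness of the torus, there are $j_i\to\infty$ with $\lambda^{j_i+1}\to1$ for all these eigenvalues simultaneously. Then $\tilde T_0^{\,j_i}\to\tilde U$. Thus $\tilde S$ lies in the closure of the bounded semigroup, and it is power bounded.

*Step 3: the upper bound.* By (6),

$$I-S+P=\begin{bmatrix}-hA_{\rm id}+O(h^2)&O(h)\\O(h)&I_p+O(h)\end{bmatrix}.$$

Its determinant is $h^{n+p}(\det(-A_{\rm id})+O(h))$. Fix $h\in(0,\bar h]$ for which this is nonzero.

Power boundedness and the Neumann series give $\|(\lambda I-\tilde S)^{-1}\|=O((\lambda-1)^{-1})$ as $\lambda\downarrow1$. The idempotent $\tilde P$ has trace $r$, and hence rank $r$. Therefore

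$$\frac{\det(\lambda I-S+P)}{\det(\lambda I-S)}=\det\bigl(I+(\lambda I-\tilde S)^{-1}\tilde P\bigr)=O\bigl((\lambda-1)^{-r}\bigr).$$

The numerator is nonzero at $\lambda=1$. So the eigenvalue $1$ of $S$ has algebraic multiplicity at most $r$.

*Step 4: the lower bound.* The nonsingular matrix $Z$ factors as

$$Z=\begin{bmatrix}A&B\\C&0\end{bmatrix}\begin{bmatrix}I&0\\-K_PC&-K_I\end{bmatrix}.$$

Since $m=p$, both factors are square and hence nonsingular. The first maps $(x,u)$ to $(v,y)$, so $v=0$ and $y=0$ force $x=0$.

For $q\in\mathcal P$, put $s_q=A_{\rm id}^{-1}\hat Dq$. In the coordinates $(s,f)$, define

$$\xi_q=(s_q,q),\qquad \eta_q=(A_{\rm id}^{-1}s_q,0).$$

By (5), the state $\xi_q$ has $(v,y)=0$. Hence $s_q=(0,\zeta)$ for some $\zeta\in\mathbb C^p$. Again by (5), the state $\eta_q$ has $(v,y)=s_q=(0,\zeta)$.

In the coordinates $(x,z,d)$, equation (4) now gives

$$T(h)\xi_q=T_0\xi_q=(0,\zeta,0),\qquad T(h)\eta_q=T_0\eta_q+h(0,\zeta,0)=T_0(\eta_q+h\xi_q).$$

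Since $UT_0$ fixes $\xi_q$ and $\eta_q$,

$$S\xi_q=\xi_q,\qquad S\eta_q=\eta_q+h\xi_q.$$

The map $q\mapsto\xi_q$ is linear and injective. So a basis of $\mathcal P$ gives $r$ independent Jordan chains of length two, and the multiplicity of $1$ is at least $2r$. This contradicts Step 3 and proves Theorem 2. ∎

## Appendix C: Proofs for Constant Sampling

*Block diagonalization.* Suppose that $E$ is nonsingular and $M_D$ is power bounded. We use the standard reduction of [10, Ch. II] in the coordinates $(s,f)$, where $T_0=\operatorname{diag}(I,-M_D)$. Form one group for each distinct eigenvalue of $T_0$ on the unit circle, and one for the remaining eigenvalues. Let $P_i(h)$ be the Riesz projections of $T(h)$ for these groups. They are analytic near $h=0$.

The matrix $X(h)=\sum_iP_i(h)P_i(0)$ satisfies $X(0)=I$ and $P_i(h)X(h)=X(h)P_i(0)$. Hence $X(h)^{-1}T(h)X(h)$ is block diagonal in a fixed basis. Its derivative at zero is $T'(0)+T_0X'(0)-X'(0)T_0$. The last two terms cancel in each diagonal block where $T_0$ is scalar.

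The formula for $Q$ gives $W_\nu QV_\nu=-\nu H_\nu$. By (6), the blocks are therefore

$$I+hA_{\rm id}+O(h^2),\qquad -\nu\bigl(I+hH_\nu+O(h^2)\bigr)\quad(|\nu|=1),\qquad Y_0+O(h),\tag{10}$$

where $Y_0$, if present, is Schur.

*Proof of Theorem 3.* Clearly (c) implies (b).

Assume (b). Letting $h\to0$ in (3) with $k$ fixed shows that $T_0$, and hence $M_D$, is power bounded. Proposition 1 shows first that $Z$ is nonsingular, and then that $-1$ is not an eigenvalue of $M_D$. So $E$ is nonsingular and (10) applies. Take $h=t/j$ and let $j\to\infty$ in the $j$th powers of the blocks. Estimate (3) gives $\|e^{tH}\|=O(e^{-\gamma t})$ for $H=A_{\rm id}$ and for each $H=H_\nu$. This proves (a).

Assume (a). Choose a Lyapunov norm on each block of (10), and take their maximum. In the induced norm,

$$\|X(h)^{-1}T(h)X(h)\|\le1-3\gamma h$$

for some $\gamma>0$ and all small $h$. For $h\le h'\le(1+\varepsilon)h$ we have $T(h')-T(h)=O(\varepsilon h)$. A sufficiently small fixed $\varepsilon\le1$ thus gives

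$$\|X(h)^{-1}T(h')X(h)\|\le1-2\gamma h\le e^{-\gamma h'}.$$

Apply this with $h=\inf_kh_k$ and $h'=h_k$. Since $X(h)$ and its inverse are bounded near zero, (c) follows. ∎

*Proof of Theorem 4.* If $\lambda_i$ are the eigenvalues of $T(h)$, then (7) equals $\prod_i\bigl((1-\lambda_i)\sigma+1+\lambda_i\bigr)$. Thus $T(h)$ is Schur exactly when $a_0(h)>0$ and all roots of (7) have negative real part. By the Routh–Hurwitz criterion [11], this means that $\Delta_j(h)>0$ for $0\le j\le L$.

Each $\Delta_j$ is entire. It either vanishes identically or has, for small $h>0$, the sign of its first nonzero Taylor coefficient. It remains to bound the order of that coefficient.

In the matrix in (7), multiply the $d$ block row by $h$ and subtract $C$ times the $x$ block row. With $\Gamma=\int_0^he^{tA}dt$, this shows that $h^p$ times (7) equals

$$\det\begin{bmatrix}2I-(\sigma-1)\Gamma(A-BK_PC)&(\sigma-1)\Gamma BK_I&(\sigma-1)\Gamma D\\-(\sigma-1)hC&2I&0\\-2C&0&h(\sigma+1)I\end{bmatrix}.\tag{11}$$

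A complex change of plant coordinates leaves this determinant unchanged. We may therefore take $A$ in Jordan form, with diagonal entries $\alpha_1,\dots,\alpha_n$. For $i\le n$, the entries of row $i$ are then combinations of $h^k$ and $h^ke^{\alpha_ih}$ with $0\le k\le n$. The last $2p$ rows are affine in $h$.

Each $h^pa_i(h)$ is consequently a combination of the functions

$$h^k\exp\bigl((k_1\alpha_1+\dots+k_n\alpha_n)h\bigr)\tag{12}$$

with $0\le k\le n^2+2p\le L^2$ and $k_1,\dots,k_n\in\{0,1\}$.

Now $\Delta_j$ is homogeneous of degree $j'=\max\{j,1\}\le L$ in the $a_i$. So $h^{pj'}\Delta_j$ is a combination of the functions (12) with $k\le L^3$ and $k_1,\dots,k_n\in\{0,\dots,L\}$. It therefore solves a monic homogeneous linear differential equation with constant coefficients, of order at most

$$(L^3+1)(L+1)^n\le(L+1)^{n+3}.$$

If all Taylor coefficients of $\Delta_j$ of order less than $(L+1)^{n+3}$ vanish, this solution has zero initial data. Then $\Delta_j\equiv0$. ∎

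## Appendix D: Proofs of the SISO Boundary Results

**Lemma 3.** *Every $\tau_j$ is nonzero, and the matrix $[1/\tau_{i+j}]_{i,j=0}^n$ is nonsingular for every $n\ge0$.*

*Proof.* In terms of the Bernoulli numbers $\beta_{2r}$,

$$\tau_{r-1}=\frac{2^{2r}(2^{2r}-1)\beta_{2r}}{(2r)!},\qquad r\ge1.$$

By the von Staudt–Clausen theorem [12], $2\beta_{2r}$ is a ratio of odd integers. Also, $(2r)!/(2^rr!)$ is odd. Hence $1/\tau_j=\omega_j(j+1)!/2^j$, where $\omega_j$ is a ratio of odd integers.

Multiply row $i$ of the matrix by $2^i/(i+1)!$ and column $j$ by $2^j/j!$. The entries become $\omega_{i+j}\binom{i+j+1}{j}$. In the ring of rationals with odd denominator, they are congruent to $\binom{i+j+1}{j}$ modulo $2$.

As a function of $i$, this binomial coefficient is a polynomial of degree $j$ with leading coefficient $1/j!$. Vandermonde's formula gives

$$\det\Bigl[\tbinom{i+j+1}{j}\Bigr]_{i,j=0}^n=\frac{\prod_{0\le i<k\le n}(k-i)}{\prod_{j=0}^nj!}=1.$$

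The rescaled determinant is thus congruent to $1$ modulo $2$, so it is nonzero. ∎

*Proof of Theorem 5.* Well-posedness excludes $gk_d=-1$. If $|gk_d|<1$, Theorem 1 applies. If $|gk_d|>1$, then $\rho(T(h))>1$ for small $h$. So let $gk_d=1$, and put $\kappa=gk_i$. Since $A_{\rm id}$ is nonsingular, $\kappa\ne0$. Note that $\delta_0=0$.

If $\delta_1=\dots=\delta_{2n}=0$, then

$$[k_dCA^{2i}A^{2j}B]_{i,j=0}^n=[\kappa^{i+j}/\tau_{i+j}]_{i,j=0}^n.$$

The left side has rank at most $n$, while the right side has rank $n+1$ by Lemma 3. Hence $J$ exists and $J\le2n$.

By (10), $n+1$ eigenvalues of $T(h)$ tend to $1$ and lie in the open unit disk for small $h>0$. The remaining eigenvalue $\lambda_f$ tends to $-1$. It is real because $T(h)$ is real. Stability is therefore equivalent to $1+\lambda_f>0$, and

$$\det(I+T(h))=2^{n+1}(1+\lambda_f)(1+o(1)).$$

Put $\eta=h/2$. We have $2I+\Gamma A=I+e^{hA}$ and, for small $h$,

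$$(I+e^{hA})^{-1}\Gamma=\sum_{j\ge0}\tau_jA^{2j}\eta^{2j+1}.$$

Set $\sigma=0$ in (11) and eliminate the last two rows and columns by a Schur complement. The rank-one determinant formula then gives

$$\det(I+T(h))=2\det(I+e^{hA})\,\Theta(\eta),\qquad \Theta(\eta)=1-(k_d+k_p\eta-k_i\eta^2)\sum_{j\ge0}\tau_jCA^{2j}B\,\eta^{2j}.$$

Comparing the two expressions, $1+\lambda_f=\Theta(\eta)(1+o(1))$.

If $k_p\ne0$, then $\Theta(\eta)=-gk_p\eta+O(\eta^2)$. If $k_p=0$, then $k_i=\kappa k_d$ gives

$$\Theta(\eta)=(1-\kappa\eta^2)\sum_{j\ge0}\delta_j\eta^{2j}=\delta_J\eta^{2J}+O(\eta^{2J+2}).$$

All the claims follow. ∎

*Proof of Proposition 2.* All expansions are at $\lambda=\infty$. Set

$$G_0=\sum_{j=0}^{J-1}\frac{\lambda^{-2j-1}}{\tau_j}+\frac{1-\delta}{\tau_J}\lambda^{-2J-1},\qquad Y_0=\frac{G_0}{\lambda+(\lambda^2+1)G_0}=\tfrac12\lambda^{-2}+O(\lambda^{-4}).$$

Let $c(\lambda)=2(\lambda+1)^{n+1}$. Let $b$ be the polynomial part of $cY_0$, with its constant term replaced by $2$. Then $b$ is monic of degree $n-1$, and $a=(c-(\lambda^2+1)b)/\lambda$ is a monic polynomial of degree $n$.

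Take a companion realization $(A,B,C)$ of $b/a$ with $\det(\lambda I-A)=a$. It has $CB=1$ and $\det E=2$, and

$$2\det(\lambda I-A_{\rm id})=\lambda a+(\lambda^2+1)b=c.$$

Finally, $Y=b/c$ satisfies $Y=Y_0+O(\lambda^{-n-1})$, and

$$\frac ba=\frac{\lambda Y}{1-(\lambda^2+1)Y},\qquad G_0=\frac{\lambda Y_0}{1-(\lambda^2+1)Y_0}.$$

Both denominators tend to $1/2$, so $b/a=G_0+O(\lambda^{-n})$. Since $n=2J+2$, the coefficients through $\lambda^{-2J-1}$ agree. Thus $CA^{2j}B=1/\tau_j$ for $j<J$ and $CA^{2J}B=(1-\delta)/\tau_J$, as required. ∎

## References

[1] Z. Liu, Y. Wu, and P. Zhang, "Stability of MIMO PID with backward differences under fast sampling: An exact spectral criterion," arXiv:2608.08318, 2026.

[2] L. Hetel *et al.*, "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, pp. 309–335, 2017.

[3] A. Selivanov and E. Fridman, "An improved time-delay implementation of derivative-dependent feedback," *Automatica*, vol. 98, pp. 269–276, 2018.

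[4] W. Michiels, T. Vyhlídal, H. Huijberts, and H. Nijmeijer, "Stabilizability and stability robustness of state derivative feedback controllers," *SIAM J. Control Optim.*, vol. 47, 2009.

[5] P. Appeltans, S.-I. Niculescu, and W. Michiels, "Analysis and design of strongly stabilizing PID controllers for time-delay systems," arXiv:2009.02924, 2020.

[6] D. Torres-García and W. Michiels, "A numerical approach to the co-design of PID controllers and low-pass filters for time-delay systems," arXiv:2604.16124, 2026.

[7] M. C. Belhadjoudja, "Fast sampling or high gain? iP versus PI control," arXiv:2611.13153, 2026.

[8] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[9] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[10] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1995.

[11] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

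[12] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford Univ. Press, 2008.
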